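# Efficiency of pseudolikelihood estimation of strongly coupled Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudolikelihood is usually expected to lose efficiency when interactions are strong. For fully visible Boltzmann machines, we show that the loss is all or nothing. When almost any parameter vector is scaled up, the ratio of the asymptotic mean squared errors of pseudolikelihood and maximum likelihood tends either to exactly one or to infinity. Each spurious local minimum of the energy costs at most one direction in parameter space. For large Gaussian random machines with sufficiently strong biases, the ratio tends to one, even deep in the spin glass phase.

## 1 Introduction

Consider $T$ independent observations of a vector $\mathbf x\in\{-1,+1\}^n$ with distribution

$$P(\mathbf x)=\frac1Z\exp\Big(\frac12\mathbf x^T\mathbf M\mathbf x+\mathbf b^T\mathbf x\Big)\tag{1}$$

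where $\mathbf M$ is symmetric with zero diagonal. We collect the weights $m_{ij}$, $i<j$, and the biases $b_i$ in a vector $\boldsymbol\theta$ of dimension $d=n(n+1)/2$.

Pseudolikelihood (Besag, 1975) estimates $\boldsymbol\theta$ without computing $Z$. Hyvärinen (2006) proved that it is consistent for this model. In a simulation with five units and Gaussian random parameters, he also found its errors surprisingly close to those of maximum likelihood. They seemed to be set by the parameters drawn rather than by the method. We ask whether there is a law behind this observation, and whether it survives when the parameters are large.

Earlier work gives little reason to think so. The estimator is asymptotically normal (Nguyen and Wood, 2016), with a covariance that in general exceeds that of maximum likelihood (Liang and Jordan, 2008; Marlin and de Freitas, 2011). In Gaussian fields, its efficiency falls as the interaction grows (Besag, 1977). Full efficiency is known for closed exponential families (Mardia et al., 2009) and, in Bahadur's sense, for some one-parameter mean-field models (Mukherjee et al., 2024). For random weights, Bachschmid-Romano and Opper (2017) computed the error of the unsymmetrized estimator by the replica method, outside the spin glass phase. The closest general result is due to Li et al. (2024), following Koehler et al. (2023). It bounds the variance ratio by the inverse spectral gap of the Gibbs sampler. That bound is at least $n$, and it grows exponentially with the scale of the parameters as soon as the energy has two local minima.

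Here we prove that at strong coupling the efficiency obeys a zero-one law (Theorem 1), and we relate the two outcomes to the energy landscape (Theorem 2). We then show that the two errors agree to leading order in a class of large spin glasses (Theorem 3). All variances are asymptotic in the sample size, so the limit $T\to\infty$ is taken first.

## 2 Asymptotic variances in the model

Let $\boldsymbol\phi(\mathbf x)$ be the vector of the statistics $x_ix_j$ and $x_i$, and put $f_{\mathbf v}=\mathbf v^T\boldsymbol\phi$. By a *quadratic* we mean a function $f_{\mathbf v}+\text{const}$. We write $E$ for expectation under (1), and $\|f\|^2=E\{f^2\}$.

Suppose an estimator is the consistent root of the sample average of $\mathbf g(\mathbf x;\boldsymbol\theta)$, where $E\{\mathbf g\}=0$ and $E\{\mathbf g\boldsymbol\phi^T\}$ is invertible for all $\boldsymbol\theta$. By standard theory (van der Vaart, 1998, ch. 5), its asymptotic covariance $\boldsymbol\Sigma$ satisfies

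$$\mathbf c^T\boldsymbol\Sigma\mathbf c=\|\psi_{\mathbf c}\|^2,\qquad\psi_{\mathbf c}=\mathbf c^TE\{\mathbf g\boldsymbol\phi^T\}^{-1}\mathbf g.\tag{2}$$

If $W$ is the span of the components of $\mathbf g$, then $\psi_{\mathbf c}$ is the unique element of $W$ such that $E\{\psi_{\mathbf c}f_{\mathbf v}\}=\mathbf c^T\mathbf v$ for all $\mathbf v$.

For maximum likelihood, $W$ is the space $S$ of quadratics with mean zero. Hence $\psi^{ML}_{\mathbf c}$ is the orthogonal projection of $\psi_{\mathbf c}$ on $S$. The $d$ eigenvalues of $\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_{ML}$, which we call the *efficiencies*, are therefore the squared cosines of the principal angles between $W$ and $S$.

To describe pseudolikelihood, let $\mathbf x^i$ be $\mathbf x$ with unit $i$ flipped. The states $\mathbf x$ and $\mathbf x^i$ are *neighbours*, joined by an *edge*. Define

$$\partial_if=\tfrac12x_i\big(f(\mathbf x)-f(\mathbf x^i)\big),\quad h_i=\sum_jm_{ij}x_j+b_i,\quad r_i=x_i-\tanh h_i,\quad s_i=\cosh^{-2}h_i.$$

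The function $\partial_if$ does not depend on $x_i$, and conditioning on the other units gives

$$E\{r_if\}=E\{s_i\partial_if\}.\tag{3}$$

The gradient of the log-pseudolikelihood of one observation is $\mathbf g=L\boldsymbol\phi$, where

$$Lf=\sum_ir_i\partial_if=\sum_i\frac{P(\mathbf x^i)}{P(\mathbf x)+P(\mathbf x^i)}\big(f(\mathbf x)-f(\mathbf x^i)\big).\tag{4}$$

The form $A(f,f')=E\{f'Lf\}$ is symmetric, and

$$A(f):=A(f,f)=\sum_iE\{s_i(\partial_if)^2\}=\sum_{\text{edges }\{\mathbf x,\mathbf y\}}\frac{(f(\mathbf x)-f(\mathbf y))^2}{1/P(\mathbf x)+1/P(\mathbf y)}.\tag{5}$$

Thus $\psi^{PL}_{\mathbf c}=Lu$, where the quadratic $u$ solves $A(u,f_{\mathbf v})=\mathbf c^T\mathbf v$ for all $\mathbf v$. By the Cauchy–Schwarz inequality,

$$\|Lf\|^2\le kA(f)\quad\text{if }f\text{ depends on only }k\text{ units.}\tag{6}$$

Our main object is the error ratio $R=\operatorname{tr}\boldsymbol\Sigma_{PL}/\operatorname{tr}\boldsymbol\Sigma_{ML}\ge1$.

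## 3 Zero-one law

Fix $n$ and $\boldsymbol\theta$, let the true parameter be $\beta\boldsymbol\theta$, and let $\beta\to\infty$. We assume that

$$\text{the coordinates of }\boldsymbol\theta\text{ are linearly independent over the rationals.}\tag{7}$$

This holds for almost every $\boldsymbol\theta$. The *energy* of a state is $\mathcal E(\mathbf x)=\max f_{\boldsymbol\theta}-f_{\boldsymbol\theta}(\mathbf x)$.

The proof rests on a parity property. In the variables $y_i=(1+x_i)/2$, we have

$$f_{\boldsymbol\theta}=\text{const}+\sum_ia_iy_i+\sum_{i<j}a_{ij}y_iy_j,\qquad a_i=2b_i-2\sum_jm_{ij},\quad a_{ij}=4m_{ij}.$$

These coefficients are again rationally independent. Let $\Gamma$ be the group of their integer combinations. All energies lie in $\Gamma$. If two states differ in unit $i$, the coefficient of $a_i$ in their energy difference is $\pm1$. Therefore

$$\text{the cosets }\mathcal E(\mathbf x)+2\Gamma\text{ are all different.}\tag{8}$$

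In particular, no two energies coincide, and $P(\mathbf x)\sim e^{-\beta\mathcal E(\mathbf x)}$.

Let $\mathbb F$ be the field of ratios of finite real linear combinations of the functions $\beta\mapsto e^{-\beta\gamma}$, $\gamma\in\Gamma$. It contains every $P(\mathbf x)$. Each nonzero element is asymptotic to $ae^{-\beta\gamma}$ for some $a\ne0$ and some $\gamma\in\Gamma$, which we call its *exponent*.

The map $\psi\mapsto\sqrt P\,\psi$ identifies functions of $\mathbf x$ isometrically with vectors in the Euclidean space $\mathbb R^{2^n}$. We denote the coordinate vectors of that space by $\mathbf e_{\mathbf x}$.

**Proposition 1** *Assume (7).*

*(a) Every nonzero $\mathbb F$-valued function $\psi$ has a dominant state $\mathbf x$, meaning that $\sqrt P\,\psi/\|\psi\|\to\pm\mathbf e_{\mathbf x}$. The exponent of $\|\psi\|^2$ lies in $\mathcal E(\mathbf x)+2\Gamma$.*

*(b) If $W$ is spanned by $d$ independent $\mathbb F$-valued functions, then $\sqrt P\,W$ converges to the span of $\{\mathbf e_{\mathbf x}:\mathbf x\in B(W)\}$ for some set $B(W)$ of $d$ states.*

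*Proof:* A nonzero term $P(\mathbf x)\psi(\mathbf x)^2$ of $\|\psi\|^2$ has its exponent in $\mathcal E(\mathbf x)+2\Gamma$. By (8), these exponents are distinct, so one term dominates all the others. This proves (a).

Inner products of $\mathbb F$-valued functions lie in $\mathbb F$. So Gram–Schmidt orthogonalization, without normalization, gives an orthogonal $\mathbb F$-valued basis of $W$. By (a), the normalized basis vectors converge to signed coordinate vectors. The limits are orthogonal, so they belong to $d$ different states. ∎

Call an estimator *rational* if each component of $\mathbf g(\mathbf x;\boldsymbol\theta)$ is, for each $\mathbf x$, a rational function of the state probabilities. Maximum likelihood is rational, and so is pseudolikelihood by (4).

**Theorem 1** *Assume (7), and consider any rational estimator as $\beta\to\infty$.*

*(a) Each efficiency tends to $0$ or to $1$. The number tending to $0$ is $|B(S)\setminus B(W)|$.*

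*(b) For any fixed positive semidefinite $\mathbf Q\neq0$, the ratio $\operatorname{tr}(\mathbf Q\boldsymbol\Sigma)/\operatorname{tr}(\mathbf Q\boldsymbol\Sigma_{ML})$ tends to $1$ or to $\infty$, exponentially fast in either case.*

*Proof:* The principal angles between two coordinate subspaces are $0$ or $\pi/2$, so (a) follows from Proposition 1.

For (b), write $\mathbf Q=\sum_j\mathbf c_j\mathbf c_j^T$ with $\mathbf c_j\ne0$. The ratio minus one equals

$$\frac{\sum_j\|\psi_{\mathbf c_j}-\psi^{ML}_{\mathbf c_j}\|^2}{\sum_j\|\psi^{ML}_{\mathbf c_j}\|^2}.$$

All these functions are $\mathbb F$-valued by (2). Those in the denominator lie in $S$, so their dominant states are in $B(S)$. The nonzero ones in the numerator are orthogonal to $S$, so their dominant states are outside $B(S)$. A sum of positive terms has the exponent of its largest term. By (8), either the numerator vanishes or its exponent differs from that of the denominator. ∎

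Part (b) applies to $R$, and also to the variance of any single weight. No intermediate limit is possible.

## 4 Role of local minima

We now look at which alternative occurs. List the states in order of increasing energy. Call a state $\mathbf x$, other than the first, *basic* if some quadratic $q_{\mathbf x}=f_{\mathbf v_{\mathbf x}}+\text{const}$ equals $1$ at $\mathbf x$ and $0$ at all earlier states. The quadratics form a space of dimension $d+1$, so there are exactly $d$ basic states.

Let $\mathbf x^*$ be the last basic state, and put $\mathcal C=\{\mathbf x:\mathcal E(\mathbf x)\le\mathcal E(\mathbf x^*)\}$. This is the smallest sublevel set of the energy on which no nonzero quadratic vanishes identically.

**Proposition 2** *Assume (7). Then $B(S)$ is the set of basic states, and $\operatorname{tr}\boldsymbol\Sigma_{ML}\sim|\mathbf v_{\mathbf x^*}|^2/P(\mathbf x^*)$.*

*Proof:* For a basic state $\mathbf x$, we have

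$$\sqrt{P/P(\mathbf x)}\;q_{\mathbf x}\to\mathbf e_{\mathbf x}.\tag{9}$$

Since $E\{q_{\mathbf x}\}=O(P(\mathbf x))$, the same holds for $q_{\mathbf x}-E\{q_{\mathbf x}\}\in S$. This identifies $B(S)$. It also shows that the Fisher information, written in the basis $\mathbf v_{\mathbf x}/\sqrt{P(\mathbf x)}$, tends to the identity. Hence $\operatorname{tr}\boldsymbol\Sigma_{ML}\sim\sum_{\mathbf x\text{ basic}}|\mathbf v_{\mathbf x}|^2/P(\mathbf x)$, and the last term dominates. ∎

By a *cell* we mean a set of states in which two given units take given values. The indicator of a cell is a quadratic.

**Theorem 2** *Assume (7), and consider pseudolikelihood as $\beta\to\infty$.*

*(a) The number of efficiencies tending to $0$ is at most the number of basic states that are local minima of the energy. In particular, all efficiencies tend to $1$ if the global minimum is the only local minimum.*

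*(b) If no nonconstant quadratic is constant on every connected component of $\mathcal C$, then $R\to1$.*

*(c) If the indicator of some cell is constant on every connected component of $\mathcal C$, then $R\to\infty$.*

*(d) For each $n\ge4$, both (b) and (c) occur for all $\boldsymbol\theta$ satisfying (7) in suitable nonempty open cones.*

*Proof:* (a) In Euclidean coordinates, $L$ has off-diagonal entries $-\sqrt{P(\mathbf x)P(\mathbf x^i)}/(P(\mathbf x)+P(\mathbf x^i))$, which tend to zero. Its diagonal entry at $\mathbf x$ tends to the number $\nu(\mathbf x)$ of neighbours with lower energy. So (9) gives

$$\sqrt{P/P(\mathbf x)}\;Lq_{\mathbf x}\to\nu(\mathbf x)\mathbf e_{\mathbf x}.$$

Every basic state with $\nu(\mathbf x)>0$ therefore lies in $B(W)$, and Theorem 1(a) applies.

(b) Each edge inside $\mathcal C$ has weight at least $P(\mathbf x^*)/2$ in (5). By the hypothesis, $A(f_{\mathbf v})\ge aP(\mathbf x^*)|\mathbf v|^2$ for some $a>0$ independent of $\beta$. With (6), this gives

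$$\|\psi^{PL}_{\mathbf c}\|^2\le nA(u)\le\frac{n|\mathbf c|^2}{aP(\mathbf x^*)}.$$

So $R$ is bounded by Proposition 2, and Theorem 1(b) forces $R\to1$.

(c) Let $Y$ be the indicator. Let $\mathbf x'$ be the first state that has a lower neighbour with a different value of $Y$. By the hypothesis, $\mathcal E(\mathbf x')>\mathcal E(\mathbf x^*)$. Define $\mathbf c$ by $\mathbf c^T\mathbf v=A(Y,f_{\mathbf v})$, so that $\psi^{PL}_{\mathbf c}=LY$.

Every edge along which $Y$ changes has weight at most $P(\mathbf x')$, so $|\mathbf c|=O(P(\mathbf x'))$. The nonzero terms of $LY(\mathbf x')$ in (4) have a common sign, and one has modulus at least $1/2$. Hence

$$\operatorname{tr}\boldsymbol\Sigma_{PL}\ge\frac{\|LY\|^2}{|\mathbf c|^2}\ge\frac{a}{P(\mathbf x')}$$

for some $a>0$. By Proposition 2, $R\to\infty$.

(d) If $|b_i|>\sum_j|m_{ij}|$ for all $i$, there is only one local minimum. Every sublevel set is then connected, so (b) applies.

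For (c), first take $n=4$. Put $p=y_1+y_2+y_3+y_4-1$ and $p'=y_3+y_4$, and consider the quadratic

$$f=p(p-1)+p'(p'-1)+(p+p')(p+p'-1).$$

It vanishes at $\mathbf y=1000,0100,0010,0001,1100$, and is at least $2$ on the set $\mathcal D$ of the other eleven states.

Each of the faces $y_3=1$ and $y_4=1$ contains seven states of $\mathcal D$, and a quadratic has zero alternating sum on any three-dimensional face. So a quadratic that vanishes on $\mathcal D$ vanishes on both faces, and is a multiple of $Y=(1-y_3)(1-y_4)$. Since $0000\in\mathcal D$, it is zero. Moreover, $0000$ is the only state of $\mathcal D$ with $Y=1$, and it has no neighbour in $\mathcal D$. Thus $Y$ is constant on the components of $\mathcal D$.

Both properties persist for $n>4$ if $f$ ignores the extra units. If $f_{\boldsymbol\theta}$ is uniformly within $1/2$ of $f$ up to a constant, then $\mathcal D$ is a sublevel set of the energy. Hence $\mathcal C\subseteq\mathcal D$, and (c) applies. ∎

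The restriction in (d) is needed. For $n\le3$, conditional expectations given all units but one are quadratics, so $W=S$ and $R=1$. This is the closed case of Mardia et al. (2009).

Now draw the parameters of a five-unit machine as independent centred Gaussians, as in Hyvärinen's experiment, and scale them up. Almost surely $R$ tends to $1$ or to $\infty$, and each outcome has positive probability. In the first case both errors are asymptotic to $|\mathbf v_{\mathbf x^*}|^2/P(\mathbf x^*)$. They are set by the probability of one rare state, whichever method is used.

## 5 Extension to contrastive divergence

One random Gibbs step acts on functions as $I-L/n$. The expected update of contrastive divergence (Hinton, 2002) with $N$ such steps is therefore $L_N\boldsymbol\phi$, where $L_N=I-(I-L/n)^N$. For $N=1$, this is the equivalence with pseudolikelihood found by Hyvärinen (2006).

Theorems 1 and 2 hold for the consistent root of this update, for every fixed $N$. Since $0\preceq L\preceq nI$, we have $L/n\preceq L_N\preceq I$. So the estimator is well defined and rational, and the proof of Theorem 2(b) carries over. In (a), the limit $\nu$ becomes $1-(1-\nu/n)^N$, which has the same zeros. In (c), we have

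$$E\{f_{\mathbf v}L_NY\}=\frac1n\sum_{j=0}^{N-1}A\big(Y,(I-L/n)^jf_{\mathbf v}\big)=O(P(\mathbf x')).$$

Also $|L_NY(\mathbf x')|\ge n^{-N}/2$, because the sampler may choose the same unit at every step. Thus no fixed number of Gibbs steps repairs the failure in (c).

## 6 Bounds for a single weight

To let $n$ grow, we need estimates that are uniform in the parameters. In this section $\mathbf M$ and $\mathbf b$ are arbitrary. Let $\kappa$ be the maximum of $\|Lf\|^2/A(f)$ over nonconstant quadratics. By (6), $\kappa\le n$.

Fix two units $k,l$, and write a state as $(\sigma,\mathbf z)$ with $\sigma=(x_k,x_l)$. Define

$$\frac1{V_{kl}}=\min_\sigma\sum_{\mathbf z}P(\sigma,\mathbf z),\qquad\frac1{U_{kl}}=\sum_{\mathbf z}\Big(\sum_\sigma\frac1{P(\sigma,\mathbf z)}\Big)^{-1}.\tag{10}$$

The quantity $U_{kl}$ is Woolf's (1955) variance for a common log odds ratio in the $2\times2$ tables indexed by $\mathbf z$. We drop the indices when the pair is clear.

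**Proposition 3** *We have $V\le U$. When all parameters are estimated, the asymptotic variances for $m_{kl}$ satisfy*

$$V\le16\operatorname{var}_{ML}(m_{kl})\le16\operatorname{var}_{PL}(m_{kl})\le\Big(\sqrt U+\sqrt{\kappa(U-V)/2}\Big)^2.$$

*Proof:* Let $Y$ be the indicator of the least probable cell of $(x_k,x_l)$. For a quadratic $f$, let $c(f)$ be $\pm4$ times its coefficient of $x_kx_l$, with the sign chosen so that $c(Y)=1$. Then $1=E\{\psi_c^{ML}Y\}\le\|\psi_c^{ML}\|V^{-1/2}$, which is the first inequality. The second holds by projection.

For each $\mathbf z$, the four states $(\sigma,\mathbf z)$ form a square. Up to sign, $c(f)$ is the difference of the increments of $f$ along two parallel edges of this square. By Cauchy–Schwarz, those two edges contribute at least $c(f)^2/\sum_\sigma P(\sigma,\mathbf z)^{-1}$ to (5). Summing over both directions and all $\mathbf z$ gives

$$A(f)\ge2c(f)^2/U.$$

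Write $\psi_c^{PL}=Lu$. Since $c(u)=A(u)$, we get $A(u)\le U/2$. Taking $f=Y$ gives $A(Y)\ge2/U$. Also $A(Y)\le2/V$ by (5), because exactly two edges leave the cell from each of its states. In particular, $V\le U$.

Put $u_0=Y/A(Y)$. By (6), $\|Lu_0\|^2\le2/A(Y)\le U$. Since $A(u,Y)=1$,

$$A(u-u_0)=A(u)-1/A(Y)\le(U-V)/2.$$

The claim follows from $\|Lu\|\le\|Lu_0\|+\|L(u-u_0)\|$. ∎

Next we bound $\kappa$ independently of the dimension. Bounds on pseudolikelihood scores in terms of the operator norm $\|\mathbf M\|$ go back to Chatterjee (2007). The first step below is a discrete computation of Bochner type, in the spirit of Boudou et al. (2006).

**Proposition 4** *If all $|m_{ij}|\le1$, then $\kappa\le C(1+\|\mathbf M\|)^2$ for an absolute constant $C$.*

*Proof:* All constants in this proof are absolute. Put $\lambda=1+\|\mathbf M\|$, so that $\sum_jm_{ij}^2\le\lambda^2$. Flipping unit $j$ changes $h_i$ by $2|m_{ij}|\le2$, and $|(\log\cosh)'|\le1$. Hence $s_i$ changes by a bounded factor, and

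$$\partial_js_i=O(|m_{ij}|s_i),\qquad\partial_j\tanh h_i=s_i\big(m_{ij}+O(m_{ij}^2)\big).$$

Let $u_1,\dots,u_n$ be any functions such that $u_i$ does not depend on $x_i$. We use (3) twice, with the product rule $\partial_i(FG)=F\partial_iG+G(\mathbf x^i)\partial_iF$. For $i\ne j$, this gives

$$\begin{aligned}E\{r_iu_ir_ju_j\}&=E\big\{s_j(\partial_iu_j)\big(u_i\partial_js_i+s_i(\mathbf x^j)\partial_ju_i\big)\big\}-E\big\{s_iu_i(u_j-2x_i\partial_iu_j)\,\partial_i\tanh h_j\big\}\\&=-m_{ij}E\{s_is_ju_iu_j\}+O\Big(E\big\{s_is_j\big[(\partial_iu_j)^2+(\partial_ju_i)^2+m_{ij}^2(u_i^2+u_j^2)\big]\big\}\Big).\end{aligned}$$

For $i=j$, the left side is $E\{s_iu_i^2\}$. We sum over $i$ and $j$, bound the main term by the operator norm, and use $s_i\le1$. The result is

$$\Big\|\sum_ir_iu_i\Big\|^2\le C\lambda^2\sum_iE\{s_iu_i^2\}+C\sum_{i\ne j}E\{s_is_j(\partial_ju_i)^2\}.\tag{11}$$

Now take $u_i=\partial_if_{\mathbf v}$, so that $\partial_ju_i=v_{ij}$. Fix $i$, and put

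$$a=E\{s_iu_i^2\},\qquad D=\sum_{j\ne i}v_{ij}^2E\{s_is_j\}.$$

By (11), it is enough to show that $D\le C\lambda^2a$.

Let $\rho_j=1/\cosh(h_i-m_{ij}x_j)$. This function does not depend on $x_j$, is within constant factors of $\sqrt{s_i}$, and satisfies $\partial_k\rho_j=O(|m_{ik}|\sqrt{s_i})$. So (11), applied to $G=\sum_{j\ne i}r_jv_{ij}\rho_j$, gives $\|G\|^2\le C\lambda^2D$. On the other hand, (3) and Cauchy–Schwarz give

$$E\{\sqrt{s_i}\,u_iG\}=\sum_{j\ne i}v_{ij}E\Big\{s_j\rho_j\Big(v_{ij}\sqrt{s_i(\mathbf x^j)}+u_i\partial_j\sqrt{s_i}\Big)\Big\}\ge\frac DC-C\lambda\sqrt{aD}.$$

The left side is at most $\sqrt a\,\|G\|\le C\lambda\sqrt{aD}$. The required bound on $D$ follows. ∎

## 7 Large random machines

Let $m_{ij}\sim\mathcal N(0,1/n)$, $i<j$, and $b_i\sim\mathcal N(0,\tau^2)$ be independent, with $\tau>0$ fixed, and let the true parameters be $(\beta\mathbf M,\beta\mathbf b)$. This is the Sherrington–Kirkpatrick model with a Gaussian field. For every $\tau$ and all large $\beta$, it lies beyond the de Almeida–Thouless line, where replica symmetry is broken (Chen, 2021). Our proof needs no description of that phase.

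We let $n\to\infty$ and $\beta=\beta_n\to\infty$, and put

$$t=\min\big(2\tau\beta,\sqrt{2\log n}\big)\to\infty.$$

We write $\mathbb E$ for expectation over the parameters. "With high probability" means with probability tending to one.

The idea is that the total error comes mostly from pairs of units that rarely flip, and that for such pairs $U\approx V$. To show this, we must control the input to a unit even in very improbable states.

Fix $k,l$, and let $\langle\cdot\rangle$ denote the average over $\mathbf z$ in the machine with these two units deleted. Put $X=\sum_{j\ne k,l}m_{kj}z_j$ and $X'=\sum_{j\ne k,l}m_{lj}z_j$. For a constant $K\ge4$, define

$$w=\frac1{K\beta}\log\langle e^{K\beta|X|}\rangle,\qquad w'=\frac1{K\beta}\log\langle e^{K\beta|X'|}\rangle.$$

These variables are nonnegative and have the same law. The pair $(w,w')$ is independent of $(b_k,b_l)$.

**Proposition 5** *For fixed $K$ and $a>0$, we have $\mathbb E\,e^{atw}\le\exp\big((a^2/2+o(1))t^2\big)$.*

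*Proof:* Let $F(\mathbf y)$ be $\beta^{-1}$ times the log partition function of the reduced machine when its biases are $\beta\mathbf y$. Each partial derivative of $F$ lies in $[-1,1]$. Let $\tilde{\mathbf b}=(b_j)_{j\ne k,l}$ and $\mathbf m=(m_{kj})_{j\ne k,l}$. Then

$$w\le\max(w_+,w_-)+\frac{\log2}{K\beta},\qquad w_\pm=\frac{F(\tilde{\mathbf b}\pm K\mathbf m)-F(\tilde{\mathbf b})}K.$$

By symmetry, it suffices to treat $w_+$.

We use the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). Put

$$\mathbf y(\omega)=\tilde{\mathbf b}\cos\omega+\tau\sqrt n\,\mathbf m\sin\omega,\qquad\omega_0=\arctan\frac K{\tau\sqrt n}.$$

For each $\omega$, the vectors $\mathbf y(\omega)$ and $\mathbf y'(\omega)$ are independent with law $\mathcal N(0,\tau^2\mathbf I)$. Write $w_+=w_1+w_2$, where

$$w_1=\frac1K\int_0^{\omega_0}\nabla F(\mathbf y(\omega))^T\mathbf y'(\omega)\,d\omega.$$

Jensen's inequality over $\omega$ and the bound $|\nabla F|^2\le n$ give

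$$\mathbb E\,e^{sw_1}\le\exp\frac{s^2\omega_0^2\tau^2n}{2K^2}\le e^{s^2/2}.$$

Since $\tilde{\mathbf b}+K\mathbf m=\mathbf y(\omega_0)/\cos\omega_0$, the remainder satisfies

$$w_2\le\frac1K\Big(\frac1{\cos\omega_0}-1\Big)\sum_j|y_j(\omega_0)|\le\frac K{2\tau^2n}\sum_j|y_j(\omega_0)|.$$

The summands are independent, so $\mathbb E\,e^{sw_2}\le e^{Cs}$ for $0\le s\le n$, with $C=C(K,\tau)$. For any fixed $p>1$ and large $n$, Hölder's inequality gives $\mathbb E\,e^{atw_+}\le\exp(pa^2t^2/2+Cat)$. As $p$ is arbitrary, the claim follows. ∎

**Theorem 3** *Let $\tau>3$ and $\varepsilon=(1-9/\tau^2)/16$, and let $\beta_n\to\infty$ at any rate. With high probability,*

$$\frac1{16}\sum_{k<l}V_{kl}\le\sum_{k<l}\operatorname{var}_{ML}(m_{kl})\le\sum_{k<l}\operatorname{var}_{PL}(m_{kl})\le\frac{1+e^{-\varepsilon\beta t/3}}{16}\sum_{k<l}V_{kl}.\tag{12}$$

*Thus the ratio of the mean squared errors of the weight matrix tends to one. If $\beta_n/\sqrt{\log n}\to\infty$, then the ratio $R$, which includes the biases, also tends to one in probability.*

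*Proof:* Take $K=2+20/\varepsilon$, let $n$ be large, and write $\eta=e^{-\varepsilon\beta t}$. With high probability, $\|\mathbf M\|\le3$ and all $|m_{ij}|\le n^{-1/4}$. We work on this event. Then $\kappa\le C\beta^4$: this follows from Proposition 4 if $\beta\le n^{1/4}$, and from $\kappa\le n$ otherwise.

*Step 1: rough bounds.* For a fixed pair, put

$$H_\sigma=\sigma_1(b_k+X)+\sigma_2(b_l+X')+\sigma_1\sigma_2m_{kl},\qquad Z_0=\sum_\sigma\langle e^{\beta H_\sigma}\rangle.$$

Then (10) becomes

$$V=\frac{Z_0}{\min_\sigma\langle e^{\beta H_\sigma}\rangle},\qquad U=\frac{Z_0}{\big\langle(\sum_\sigma e^{-\beta H_\sigma})^{-1}\big\rangle}.\tag{13}$$

Since $K\ge4$, the Cauchy–Schwarz and Jensen inequalities give

$$\langle e^{j\beta(|X|+|X'|)}\rangle\le e^{j\beta(w+w')}\quad(j=1,2),\qquad\langle e^{-\beta(|X|+|X'|)}\rangle\ge e^{-\beta(w+w')}.\tag{14}$$

Let $\sigma^*=(-\operatorname{sgn}b_k,-\operatorname{sgn}b_l)$. We have $U\le Z_0\langle\sum_\sigma e^{-\beta H_\sigma}\rangle$ and $V\ge\langle e^{\beta H_{-\sigma^*}}\rangle/\langle e^{\beta H_{\sigma^*}}\rangle$. So (14) yields

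$$U\le\bar U:=16e^{2\beta(|b_k|+|b_l|+w+w'+1)},\qquad V\ge e^{2\beta(|b_k|+|b_l|-w-w')}.\tag{15}$$

*Step 2: good pairs.* Call a pair *good* if

$$|b_k|\ge w+2\varepsilon t,\qquad|b_l|\ge w'+2\varepsilon t,\qquad w+w'\le5t,$$

and *bad* otherwise. For a good pair, let $\mathcal G$ be the set of $\mathbf z$ with $|X|\le w+\varepsilon t$ and $|X'|\le w'+\varepsilon t$. On $\mathcal G$, we have $H_\sigma-H_{\sigma^*}\ge2\varepsilon t-2\ge\varepsilon t$ for all $\sigma\ne\sigma^*$. Therefore

$$\Big(\sum_\sigma e^{-\beta H_\sigma}\Big)^{-1}\ge(1-3\eta)e^{\beta H_{\sigma^*}}\quad\text{on }\mathcal G.$$

Markov's inequality gives $\langle1_{\mathcal G^c}\rangle\le2e^{-K\varepsilon\beta t}$. By Cauchy–Schwarz and (14),

$$\frac{\langle e^{\beta H_{\sigma^*}}1_{\mathcal G^c}\rangle}{\langle e^{\beta H_{\sigma^*}}\rangle}\le\sqrt2\,e^{2\beta(w+w')-K\varepsilon\beta t/2}\le\sqrt2\,\eta.$$

Thus (13) gives $V/U\ge1-5\eta$, and so

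$$U-V\le10\eta V\quad\text{for good pairs.}\tag{16}$$

*Step 3: bad pairs.* Put $\alpha=t/(2\tau\beta)\le1$. If the first condition for goodness fails, then

$$\bar U^\alpha\le16\exp\Big(\frac t\tau\big(|b_l|+2w+w'+2\varepsilon t+1\big)\Big).$$

We have $\mathbb E\,e^{t|b_l|/\tau}\le2e^{t^2/2}$, and Hölder's inequality gives $\mathbb E\,e^{t(2w+w')/\tau}\le\mathbb E\,e^{3tw/\tau}$. By independence and Proposition 5, the right side has expectation at most

$$\exp\Big(\Big(\frac12+\frac9{2\tau^2}+\frac{2\varepsilon}\tau+o(1)\Big)t^2\Big),\qquad\text{where }\frac12+\frac9{2\tau^2}=1-8\varepsilon.$$

The second condition is symmetric. The indicator that the third fails is at most $e^{t(w+w')-5t^2}$. So that case contributes at most $\exp\big((1+2(1+1/\tau)^2-5+o(1))t^2\big)\le1$. Altogether,

$$\mathbb E\{\bar U^\alpha1_{\text{bad}}\}\le e^{(1-7\varepsilon)t^2}.\tag{17}$$

By Markov's inequality, with high probability

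$$\Big(\sum_{\text{bad}}U\Big)^\alpha\le\sum_{\text{bad}}\bar U^\alpha\le n^2e^{(1-6\varepsilon)t^2}.\tag{18}$$

*Step 4: the total error is much larger.* Call unit $i$ *stiff* if $|b_i|\ge(1-\varepsilon)\tau t$. This has probability $\rho$, where $\rho e^{t^2/2}\to\infty$. Since $ne^{-t^2/2}\ge1$, we have $n\rho\to\infty$. So the number of pairs of stiff units is $(1+o(1))n^2\rho^2/2$ in probability.

By Proposition 5, the event $w+w'>\varepsilon t$ has probability $o(1)$, and it is independent of $(b_k,b_l)$. The expected number of stiff pairs for which it occurs is thus $o(n^2\rho^2)$. With high probability, then, at least $n^2e^{-t^2}$ stiff pairs have $w+w'\le\varepsilon t$. By (15), each of them has $V^\alpha\ge e^{(2-3\varepsilon)t^2}$. Hence

$$\Big(\sum V\Big)^\alpha\ge(n^2e^{-t^2})^\alpha e^{(2-3\varepsilon)t^2}=n^2e^{(1-3\varepsilon)t^2}.\tag{19}$$

The equality holds because either $\alpha=1$ or $n^2e^{-t^2}=1$.

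Comparing (18) and (19) gives $\sum_{\text{bad}}U\le e^{-6\varepsilon\tau\beta t}\sum V\le\eta\sum V$. Together with (16), this shows that $\sum(U-V)\le11\eta\sum V$. Proposition 3 and Minkowski's inequality now give

$$16\sum_{k<l}\operatorname{var}_{PL}(m_{kl})\le\Big(\sqrt{1+11\eta}+\sqrt{11\kappa\eta/2}\Big)^2\sum V.$$

Since $\kappa\le C\beta^4$, this proves (12).

*Step 5: the biases.* Consider the functional $c_k(f)=E\{s_k\partial_kf\}/E\{s_k\}$. It has the form $c_k(f_{\mathbf v})=v_k+\sum_{j\ne k}\bar x_jv_{kj}$ with $|\bar x_j|\le1$. By (5), $c_k(f)^2\le A(f)/E\{s_k\}$. So by (6), its pseudolikelihood variance is at most $n/E\{s_k\}$.

Pick any $l\ne k$. In $E\{s_k\}=A(x_k)$, keep only the edges with $x_l=\operatorname{sgn}b_l$. As in Step 1, we get

$$1/E\{s_k\}\le2e^{2\beta(|b_k|+w+w'+1)}.$$

The $\alpha$-th moment of the right side is at most $\exp\big((1/2+2/\tau^2+o(1))t^2\big)$, which is below the bound in (17). Comparing with (19) as before, $\sum_k1/E\{s_k\}\le\eta\sum V$ with high probability.

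The matrix $\boldsymbol\Sigma_{PL}-\boldsymbol\Sigma_{ML}$ is positive semidefinite, and $v_k=c_k-\sum_{j\ne k}\bar x_jv_{kj}$ is a sum of $n$ functionals. By Cauchy–Schwarz and (12), the total excess variance of the biases is at most $(n^2\eta+2ne^{-\varepsilon\beta t/3})\sum V$. If $\beta/\sqrt{\log n}\to\infty$, then $\beta t/\log n\to\infty$, and this is $o(\sum V)$. ∎

## 8 Conclusion

At strong coupling, the efficiency of pseudolikelihood in a generic fully visible Boltzmann machine tends to zero or one in every principal direction. Directions can be lost only through spurious local minima. The total error matches that of maximum likelihood whenever the single flips within the sublevel set $\mathcal C$ determine the parameters. The errors also match in large Gaussian spin glasses with sufficiently strong biases.

Two questions remain open. Conditions (b) and (c) of Theorem 2 are sufficient conditions, and we have not given a combinatorial criterion covering every machine. The threshold $\tau>3$ comes from the estimate (17), and we do not claim that it is sharp. In particular, Theorem 3 does not cover large machines whose biases are as small as their individual weights.
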